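# The random generalised assignment problem at the boundary of feasibility

Claude

*Autonomous unpublished manuscript*

Dyer and Frieze showed that the generalised assignment problem with $n$ jobs, a fixed number $m$ of machines and independent uniform coefficients has integrality gap $O((\log n)^2/n)$, provided the capacities lie strictly inside the feasible region. We study the same model near any boundary point at which all capacities are positive. On the boundary, conditional on feasibility, the gap has order $(\log n)^2/n^{3/4}$, and we find its limit law. If the capacities are raised together, then with high probability integer solutions appear $(\kappa+o(1))(\log n)^2/n$ later than fractional ones, for an explicit $\kappa$. At that moment the gap is asymptotic to a constant times $\log n$. For equal capacities the constant is $(m-1)/(\pi\sqrt2)$.

*Key words:* Probabilistic analysis, generalised assignment, integrality gap, makespan.

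## 1. Introduction

Consider the *generalised assignment problem*

$$
\begin{aligned}
\text{Maximise}\quad & \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{subject to}\quad & \sum_{j=1}^n a_{ij}x_{ij}\le b_i(t)=\beta_i n+t, && i=1,\dots,m,\\
& \sum_{i=1}^m x_{ij}=1, && j=1,\dots,n,\\
& x_{ij}\in\{0,1\}.
\end{aligned}\tag{1}
$$

The $a_{ij},c_{ij}$ are independent and uniform on $[0,1]$, and $m\ge2$ and $\beta$ are fixed as $n\to\infty$. Write $z_{IP}(t)$ and $z_{LP}(t)$ for the values of (1) and of its linear programming (LP) relaxation. Write $T_{IP}$ and $T_{LP}$ for the least $t$ at which each is feasible.

Let $\mathcal F$ be the set of $\beta$ for which the relaxation with $t=0$ is feasible with probability tending to 1. Dyer and Frieze [7] bounded the gap $z_{LP}-z_{IP}$ by $O((\log n)^2/n)$ when $\beta$ is $\eta$-*feasible*, meaning that it stays in $\mathcal F$ after each coordinate is lowered by some $\eta>0$. Their constant is proportional to $\eta^{-2}$, and they describe the assumption as technical. We ask what the gap is without it. The question arises whenever capacity is cut to the minimum. For equal capacities, for example, (1) with $t=T_{IP}$ asks for the most profitable schedule of minimum makespan.

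We show that the assumption cannot be dropped. What remains of order $(\log n)^2/n$ is the cost of integrality *measured in capacity*. The integer program behaves like the relaxation with slightly smaller capacities, and near the boundary capacity becomes very expensive.

The analysis in [7] grew from work on knapsack problems [6, 8, 10]. Gap bounds have since been proved for other random integer programs [2, 3, 5], and applied to branch-and-bound [4]. In all these results the right hand side stays well away from values at which the program becomes infeasible. The region $\mathcal F$ is described in [13, 14], and the makespan is studied on coarser scales than ours in [11]. Rounding [9] gives $T_{IP}-T_{LP}\le1$. We know of no earlier analysis of the gap at the boundary.

Throughout, **$\beta$ is a boundary point of $\mathcal F$ with all $\beta_i>0$**. As shown in Section 2, there is then a unique $w^*>0$ with $\sum_i w_i^*=1$ such that

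$$\beta_i=E\big[a_{i1};\ w_i^*a_{i1}=\min_k w_k^*a_{k1}\big],\qquad i=1,\dots,m. \tag{2}$$

Let $\sigma^2$ be the variance of $\min_k w_k^*a_{k1}$. For each pair $e=\{i,k\}$ of machines put

$$\lambda_e=\frac{2}{w_i^*w_k^*}\int_0^{\min_l w_l^*}\prod_{l\notin e}\Big(1-\frac{y}{w_l^*}\Big)\,dy,\qquad \lambda=\sum_e\lambda_e .$$

Let $P$ be a partition of the machines into $|P|\ge2$ parts, of which $\operatorname{sing}(P)$ are singletons. For weights $h_e\ge0$, let $h(P)$ be the total weight of the pairs that meet two different parts. For $0\le\alpha\le1$ define

$$d_\alpha(P)=(1-\alpha)(|P|-1)+\alpha\operatorname{sing}(P),$$

$$\kappa(\alpha)=\frac3{\pi^2}\min\Big\{\sum_e \frac{h_e^2}{\lambda_e}:\ h(P)\ge d_\alpha(P)\text{ for all }P\Big\}. \tag{3}$$

We write $L=\log n$ for the natural logarithm and $\Lambda=L^2/n$. "With high probability" (whp) means with probability tending to 1. Our first result gives the gap in terms of the spare capacity $t-T_{LP}$.

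**Theorem 1.** *Let $\tau_n=n^{2\alpha-1+o(1)}$, where $0\le\alpha\le1$, $\tau_n=\Omega(\Lambda)$ and $\tau_n=o(n)$. Suppose that either*

(F) *$t=t(n)$ is fixed in advance, or*

(R) *$t-T_{LP}$ is independent of the data and uniform on $[\tau_n,q\tau_n]$, for a constant $q>1$.*

*Put $\tau=t-T_{LP}$ and $\tau^-=\tau-\kappa(\alpha)\Lambda$. For each constant $K>1$ the following holds whp. If $\tau_n/K\le\tau^-\le K\tau_n$, then* (1) *is feasible and*

$$z_{LP}(t)-z_{IP}(t)=(1+o(1))\sqrt{\lambda n/6}\,\big(\sqrt\tau-\sqrt{\tau^-}\big). \tag{4}$$

The right side of (4) is asymptotically what the relaxation loses when $t$ is lowered by $\kappa(\alpha)\Lambda$. The next result treats the case excluded in [7], and the approach to it.

**Theorem 2.** (a) *At $t=0$, the probability that* (1) *is feasible tends to $\frac12$. Conditional on feasibility,*

$$\frac{n^{3/4}}{(\log n)^2}\,(z_{LP}-z_{IP})\ \longrightarrow\ \kappa(\tfrac34)\sqrt{\frac{\lambda}{24\sigma|Z|}}$$

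*in distribution, where $Z$ is standard normal.*

(b) *Let $t=\eta n$, where $\eta\to0$, $\eta\sqrt n\to\infty$ and $\eta=n^{2\alpha-2+o(1)}$. Then whp*

$$z_{LP}-z_{IP}=(\kappa(\alpha)+o(1))\sqrt{\frac{\lambda}{24\eta}}\ \frac{(\log n)^2}{n}.$$

The last result follows the problem through the point at which it becomes feasible. Put $z_0=z_{LP}(T_{LP})$.

**Theorem 3.** *Whp $T_{IP}-T_{LP}=(\kappa(0)+o(1))\Lambda$. For each constant $K>\kappa(0)$, whp, uniformly over $t=T_{LP}+s\Lambda$ with $t\ge T_{IP}$ and $s\le K$,*

$$\frac{z_{LP}(t)-z_0}{\log n}=\sqrt{\frac{\lambda s}{6}}+o(1),\qquad \frac{z_{IP}(t)-z_0}{\log n}=\sqrt{\frac{\lambda (s-\kappa(0))_+}{6}}+o(1).$$

*In particular, the gap at $t=T_{IP}$ is whp $\big(\sqrt{\lambda\kappa(0)/6}+o(1)\big)\log n$.*

For equal capacities we have $\beta_i=1/(m(m+1))$, $w_i^*=1/m$, $\lambda=m^2$ and

$$\kappa(\alpha)=\frac{3(m-1+\alpha)^2}{\pi^2m^2}.$$

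To see this, note that the partition into singletons requires $\sum h_e\ge m-1+\alpha$. The constant weights $h_e=2(1-\alpha)/m+2\alpha/(m-1)$ attain this sum. They are feasible, since every $P$ separates at least $m(|P|-1)/2$ pairs and at least $(m-1)\operatorname{sing}(P)/2$ pairs. Thus the minimum makespan whp exceeds its LP bound by $(3/\pi^2+o(1))(1-1/m)^2\Lambda$, and the gap at the minimum makespan is asymptotic to $(m-1)\log n/(\pi\sqrt2)$.

As in [6, 7, 10], we repair an LP solution with variables of small reduced cost. The count of cheap repairs by an exponential moment is close to one in [2], and Fourier methods for random subset sums appear in [1, 3]. The new feature is that a cheap move near the boundary almost conserves the total weighted load of its two machines. The total load of a *group* of machines can therefore be adjusted appreciably only by moves into or out of the group. This is the source of the partitions in (3).

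Section 2 analyses the relaxation. Section 3 proves Theorem 1, and Section 4 deduces Theorems 2 and 3. Section 5 comments on algorithms and on the limits of the results.

## 2. Linear programming preliminaries

We use $C$ and $\gamma$ for large and small positive constants, which may change from line to line and depend on any fixed parameters. With $\tau_n$ as in Theorem 1, put $\varepsilon_n=\sqrt{\tau_n/n}$. Then

$$\varepsilon_n\to0,\qquad \varepsilon_n=n^{\alpha-1+o(1)},\qquad n\varepsilon_n=\Omega(L).$$

An *assignment* is a zero-one solution of the equations in (1), and a *fractional assignment* is a nonnegative solution. Its load vector is $Ax$ and its profit is $cx$. The all-ones vector is $\mathbf 1$.

A *price* is a pair $g=(w,\varepsilon)$ with $w\ge0$, $\sum w_i=1$ and $\varepsilon\ge0$. It defines scores, reduced costs and a dual value by

$$S_{ij}=w_ia_{ij}-\varepsilon c_{ij},\qquad r_{ij}(g)=S_{ij}-\min_kS_{kj},\qquad D(g)=\sum_j\min_iS_{ij}-n\,w\beta .$$

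Every fractional assignment satisfies

$$r(g)x+w\,(b(t)-Ax)=t-D(g)-\varepsilon\,cx. \tag{5}$$

The usual dual variables are $u=w/\varepsilon$, and duality gives

$$T_{LP}=\max_wD(w,0),\qquad z_{LP}(t)=\inf_{g:\ \varepsilon>0}\frac{t-D(g)}{\varepsilon}\quad(t\ge T_{LP}). \tag{6}$$

Let $\Phi(w)=E\min_i w_ia_{i1}$. By (6) and the law of large numbers, the closure of $\mathcal F$ is defined by the inequalities $w\beta\ge\Phi(w)$. At our boundary point, equality holds for some $w^*$. Since $w^*\beta>0$, and $\Phi$ vanishes when any coordinate does, we have $w^*>0$. Hence $\beta=\nabla\Phi(w^*)$, which is (2). Put $g^*=(w^*,0)$.

Let $\xi(g)$ assign every job to its machine of lowest score. Suppose that the lowest and second lowest scores in column $j$ occur at $i$ and $k$. We say that the column has *direction* $(i,k)$, *type* $\{i,k\}$ and *margin* $r_j=r_{kj}$, and we put

$$y_j=w_ia_{ij},\qquad \Delta_j=c_{kj}-c_{ij}.$$

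Near $g^*$ the scores are independent with bounded densities. So two scores in a column lie within $x$ of each other with probability $O(x)$, and three do so with probability $O(x^2)$.

**Lemma 4.** *Let $g,g'\to g^*$.*

(a) *Uniformly for $r=o(1)$, a column has direction $(i,k)$ and margin in $dr$ with probability $(\frac12\lambda_{\{i,k\}}+o(1))\,dr$. Given the direction and margin, the law of $(y_j,\Delta_j)$ converges in total variation to an absolutely continuous law that depends only on the type. Under this law $y$ and $\Delta$ are independent, and $\Delta$ is a difference of two independent uniform variables.*

(b) *If $g'-g=(\omega,\omega_0)$, then*

$$n^{-1}E\,[\,r(g')\xi(g)\,]=Q(\omega)+\lambda\omega_0^2/24+o(|g'-g|^2),$$

*where $Q$ is a fixed quadratic form, positive definite on $\mathbf 1^\perp$.*

**Proof.** Drop the index $j$. Since $w_ka_k=y+r+\varepsilon\Delta$, the density of $(r,y,c_i,c_k)$ in direction $(i,k)$ is

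$$\frac{1[0\le y\le w_i]\ 1[0\le y+r+\varepsilon\Delta\le w_k]}{w_iw_k}\prod_{l\ne i,k}\Pr(S_l>y+r-\varepsilon c_i).$$

Bounded convergence gives (a).

In (b), a column contributes $O(|g'-g|)$. Outside an event of probability $O(|g'-g|^2)$ it contributes $(X-r)_+$, where $X=\omega_ia_i-\omega_ka_k+\omega_0\Delta$. Integrate over $r$ and add the two directions of each type. By (a), the leading term is

$$\sum_{e=\{i,k\}}\frac{\lambda_e}{4}\,E\Big[y\Big(\frac{\omega_i}{w_i^*}-\frac{\omega_k}{w_k^*}\Big)+\omega_0\Delta\Big]^2 .$$

Now use $E\Delta=0$ and $E\Delta^2=\frac16$. The resulting form $Q$ vanishes only on multiples of $w^*$. $\square$

By (b), $w^*$ is a strict local maximum of the concave function $\Phi(w)-w\beta$ on the simplex, so it is the only maximum. Let $w^0$ maximise $D(w,0)$, chosen as a function of the $a_{ij}$. Then $w^0\to w^*$ in probability. Also

$$0\le T_{LP}-D(g^*)\le (w^0-w^*)(A\xi(g^*)-n\beta),$$

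and the right side is $o(\sqrt n)$ in probability. The central limit theorem for $D(g^*)$ therefore gives

$$T_{LP}/\sqrt n\to\sigma Z\quad\text{in distribution.} \tag{7}$$

We shall replace optimal prices by nearby points of a fixed grid. Let $\delta_n\to0$ so slowly that $\varepsilon_n=o(\delta_n)$ and whp $|w^0-w^*|=o(\delta_n)$. The *grid* consists of the prices in $g^*+n^{-1}\mathbb Z^{m+1}$ within $\delta_n$ of $g^*$. Rounding a price to the grid changes each reduced cost by at most $C_0/n$, for a constant $C_0$. Let $g^0$ be the grid point with $\varepsilon=0$ obtained by rounding $(w^0,0)$.

Write $\ell(g)=E[A\xi(g)]/n$. By Hoeffding's inequality and binomial tail bounds, whp every grid point has these two properties:

(G1) $|A\xi(g)-n\ell(g)|\le L\sqrt n$.

(G2) $O(L)$ columns have margin at most $L/n$, and $o(L)$ have margin at most $C_0/n$.

With $W=\operatorname{diag}(w)$, define the *residual* $\rho(g,t)=W(b(t)-A\xi(g))$. We measure it in the norm

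$$\|\rho\|=\big|(\rho_1,\dots,\rho_{m-1},\ \mathbf 1\rho/\varepsilon_n)\big|,$$

whose unit ball has volume $\Theta(\varepsilon_n)$.

Suppose that a fractional assignment $\hat x$ has $A\hat x=b(t)$ and $r(\hat g)\hat x=0$, and that $\hat g$ rounds to a grid point $g$ with $\varepsilon=O(\varepsilon_n)$. By (G2), $\hat x$ agrees with $\xi(g)$ outside $o(L)$ columns. Since $\mathbf 1\rho(g,t)=r(g)\hat x+\varepsilon c(\hat x-\xi(g))$, we obtain

$$r(g)\hat x=o(L/n),\qquad c\hat x=c\,\xi(g)+o(L),\qquad \|\rho(g,t)\|=o(L). \tag{8}$$

By (5), this applies with $g=g^0$ to every feasible solution at $t=T_{LP}$.

The grid point of interest depends on the data. To handle this we set some randomness aside. Call column $j$ an *anchor* for machine $i$ if $a_{ij}\le\frac14\min_l w_l^*$ and $a_{kj}\ge\frac12$ for all $k\ne i$. At every price near $g^*$, an anchor goes to its own machine with margin at least $\gamma$. Let $\mathcal G$ be the $\sigma$-field which records the anchors of each machine, and all the data except the size of each anchor on its own machine.

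**Lemma 5.** (a) *Suppose that each grid point $g$ with $\varepsilon=0$ has an event $E_g\in\mathcal G$ of probability $O(n^{-\gamma})$, uniformly in $g$. Then whp $E_{g^0}$ does not occur.*

(b) *Fix $K$. Suppose that each grid point $g$ with $\varepsilon=0$ or $\varepsilon_n/K\le\varepsilon\le K\varepsilon_n$ has a $\mathcal G$-measurable set $B_g\subseteq\{\|\rho\|\le L^2\}$ with $E\operatorname{vol}B_g=O(\varepsilon_nn^{-\gamma})$, uniformly in $g$. Under* (F) *or* (R)*, whp $\rho(g,t)\notin B_g$ for all these $g$.*

**Proof.** We first count the grid points that matter. Put $\bar c(g)=E[c\,\xi(g)]/n$. Lemma 4(b) gives

$$w'(\ell(g)-\ell(g'))-\varepsilon'(\bar c(g)-\bar c(g'))\ge\gamma|g-g'|^2,$$

and the same holds with $g,g'$ exchanged. Let $\Pi$ be the projection on $\mathbf 1^\perp$. Eliminating $\bar c$ between the two inequalities gives

$$
\begin{aligned}
|w-w'|&\le C\,|\Pi(\ell(g)-\ell(g'))|\quad\text{if }\varepsilon=\varepsilon',\\
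(\varepsilon+\varepsilon')\,|g-g'|&\le C\,|\ell(g)-\ell(g')|.
\end{aligned}\tag{9}
$$

If (G1) holds and $\|\rho(g,t)\|\le L^2$, then $|\Pi(\ell(g)-\beta)|\le2L/\sqrt n$. By (9), this leaves a deterministic set of $O((L\sqrt n)^{m-1})$ grid points for each $\varepsilon$. There are $O(n\varepsilon_n)$ values of $\varepsilon$. Under (F), $\ell(g)$ must also lie within $2L/\sqrt n$ of the fixed vector $b(t)/n$, so (9) leaves $O(L\sqrt n/\varepsilon_n)$ values of $\varepsilon$.

Whp each machine has at least $\gamma n$ anchors, and we restrict to this event. Given $\mathcal G$, the coordinates of $A\xi(g)$ are then independent. Each is a constant plus a sum of at least $\gamma n$ independent uniform variables, so each has density $O(n^{-1/2})$. In particular $\Pi A\xi(g)$ has density $O(n^{-(m-1)/2})$.

By (8), whp $|\Pi(A\xi(g^0)-n\beta)|\le L$. The probability that a given $g$ satisfies both this inequality and $E_g$ is $O(n^{-\gamma}L^{m-1}n^{-(m-1)/2})$. Summing over the relevant $g$ proves (a).

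Under (F), the conditional density of $\rho(g,t)$ is $O(n^{-m/2})$, and there are $O((L\sqrt n)^m/\varepsilon_n)$ relevant grid points. Under (R), $t$ has density $O(1/\tau_n)$ given the data and does not affect $\Pi(b(t)-A\xi(g))$. The conditional density of $\rho(g,t)$ is then $O(n^{-(m-1)/2}/\tau_n)$, and there are $O((L\sqrt n)^{m-1}n\varepsilon_n)$ relevant points. Since $n\varepsilon_n^2=\tau_n$, the union bound is $O(L^mn^{-\gamma})$ in both cases. $\square$

**Lemma 6.** *Fix $K$. Whp the following hold uniformly for $t=T_{LP}+\tau$ with $\tau_n/K\le\tau\le K\tau_n$. The infimum in* (6) *is attained, every minimiser $(\hat w,\hat\varepsilon)$ satisfies*

$$\hat w=w^0+o(\varepsilon_n),\qquad \hat\varepsilon=(1+o(1))\sqrt{24\tau/(\lambda n)},$$

*and $z_{LP}(t)=z_0+(1+o(1))\sqrt{\lambda n\tau/6}$.*

**Proof.** Fix $\omega\in\mathbf 1^\perp$ and $\omega_0>0$. For a grid point $g$ with $\varepsilon=0$, put $g'=g+\varepsilon_n(\omega,\omega_0)$. Then $r(g')\xi(g)$ is a sum of independent terms in $[0,C\varepsilon_n]$. It is $\mathcal G$-measurable, since anchors contribute zero. By Lemma 4(b) and Chernoff's inequality, it is within any fixed multiple of $\tau_n$ of

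$$\tau_n\big(Q(\omega)+\lambda\omega_0^2/24\big),$$

except with probability $O(e^{-\gamma n\varepsilon_n})=O(n^{-\gamma})$. By Lemma 5(a), the same holds whp at $g=g^0$.

The sum is convex in $(\omega,\omega_0)$. Random convex functions that converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets [12]. So the approximation is locally uniform.

By (8), $w'(b(T_{LP})-A\xi(g^0))=o(L\varepsilon_n)=o(\tau_n)$ and $c\,\xi(g^0)=z_0+o(L)$. Applying (5) at $g'$ to $x=\xi(g^0)$ therefore gives

$$\frac{t-D(g')}{\varepsilon'}=z_0+n\varepsilon_n\Big(\frac{\tau/\tau_n+Q(\omega)+\lambda\omega_0^2/24}{\omega_0}+o(1)\Big).$$

The fraction has its unique minimum at $\omega=0$, $\omega_0=\sqrt{24\tau/(\lambda\tau_n)}$. The dual objective is convex in $u=w/\varepsilon$, so all its global minimisers lie in any fixed neighbourhood of this point. Substitution gives the value. $\square$

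## 3. Proof of Theorem 1

Write $\kappa=\kappa(\alpha)$. For a grid point $g$ and an assignment $x$, put $v(x)=WA(x-\xi(g))$. Define

$$\Gamma_g(\rho)=\min\{\,r(g)x+\mathbf 1(\rho-v(x)):\ x\text{ an assignment},\ v(x)\le\rho\,\},$$

with value $\infty$ if there is no such $x$. At $\rho=\rho(g,t)$ this is the minimum of the left side of (5) over the feasible solutions of (1). Whether $\Gamma_g(\rho)$ is at most a given constant multiple of $\Lambda$ is determined by $\mathcal G$, since no anchor can be moved at that cost.

To *switch* column $j$ is to move it to its second best machine. In direction $(i,k)$ this costs $r_j$ and changes $v(x)$ by

$$v_j=y_j(\mathbf e_k-\mathbf e_i)+(r_j+\varepsilon\Delta_j)\,\mathbf e_k, \tag{10}$$

where the $\mathbf e_i$ are the unit vectors. Put $s_j=nr_j/L$. We shall use

$$\int_0^\infty\log(1+e^{-s})\,ds=\int_0^\infty\frac{s\,ds}{1+e^s}=\frac{\pi^2}{12}. \tag{11}$$

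The next two lemmas show that $\Gamma_g$ is close to $\kappa\Lambda$ at almost all relevant residuals. Both are uniform in $g$.

**Lemma 7.** *Fix $K$ and $0<\delta<\kappa$. If $0\le\varepsilon\le K\varepsilon_n$, then*

$$E\operatorname{vol}\{\rho:\ \|\rho\|\le L^2,\ \Gamma_g(\rho)\le(\kappa-\delta)\Lambda\}=O(\varepsilon_nn^{-\gamma}).$$

**Proof.** The whole ball has volume $O(\varepsilon_nL^{2m})$, so we may ignore events of probability $O(n^{-\gamma})$. We may thus assume that at most $L^3$ columns have margin at most $\kappa\Lambda$, and that no column has three reduced costs at most $\kappa\Lambda$. An assignment showing that $\Gamma_g(\rho)\le(\kappa-\delta)\Lambda$ is then obtained by switching a set $J$ of these columns.

Let $\kappa_e$ be the total margin of the type $e$ columns of $J$, divided by $\Lambda$ and rounded up to a positive multiple of $\delta/m^2$. There are boundedly many possible vectors $(\kappa_e)$, and each has $\sum\kappa_e<\kappa$. Fix one, and put

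$$h_e=\pi\sqrt{\lambda_e\kappa_e/3},\qquad \theta_e=\pi^2\lambda_e/(6h_e).$$

By (3), some partition $P$ has $h(P)<d_\alpha(P)$.

The number of sets of type $e$ columns with total margin at most $\kappa_e\Lambda$ is at most

$$\exp\Big(\theta_e\kappa_eL+\sum_j\log(1+e^{-\theta_es_j})\Big),$$

where the sum is over the type $e$ columns of margin at most $\kappa\Lambda$. The first term is $\frac12h_eL$. By Lemma 4(a) and (11), the sum has mean $(\frac12h_e+o(1))L$. Its terms are independent and bounded. Chernoff's inequality therefore shows that, outside an event of probability $O(n^{-\gamma})$, there are at most $n^{d_\alpha(P)-\gamma}$ choices for the columns of $J$ whose types cross $P$.

Fix such a choice. Each coordinate of $\rho-\sum_{j\in J}v_j$ lies in $[0,\kappa\Lambda]$. For a singleton part $\{i\}$, this confines $\rho_i$ to an interval of length $\kappa\Lambda$. For any other part $I$, a switch within $I$ changes the sum of the coordinates in $I$ by only $r_j+\varepsilon\Delta_j$. So $\sum_{i\in I}\rho_i$ is confined to an interval of length $O(L^3\varepsilon_n)$. As $|\rho|=O(L^2)$, the possible $\rho$ have volume at most

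$$L^{O(1)}\,n^{-\operatorname{sing}(P)}\,\varepsilon_n^{|P|-\operatorname{sing}(P)}=\varepsilon_n\,n^{-d_\alpha(P)+o(1)}.$$

Multiplying by the number of choices proves the lemma. $\square$

**Lemma 8.** *Fix $K>1$ and $\delta>0$. There are constants $\kappa'$ and $\gamma_0>0$, with $|\kappa'-\kappa|\le\delta$, such that if $\varepsilon_n/K\le\varepsilon\le K\varepsilon_n$ then*

$$E\operatorname{vol}\{\rho:\ \|\rho-\kappa'\Lambda w\|\le\gamma_0L,\ \Gamma_g(\rho)>(\kappa'+\delta)\Lambda\}=O(\varepsilon_nn^{-\gamma}).$$

**Proof.** We switch a random set of cheap columns, and show that the resulting loads come very close to almost every point near their mean. A few still cheaper columns are kept back to bring $\rho$ near that mean.

*Step 1: the columns.* Choose $h>0$ satisfying every inequality in (3) strictly, with objective value less than $\kappa+\delta$. Put $\theta_e=\pi^2\lambda_e/(6h_e)$ and $p_e(s)=1/(1+e^{\theta_es})$. Let $H$ be the binary entropy function. By (11),

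$$\lambda_e\int_0^\infty H(p_e(s))\,ds=h_e,\qquad \lambda_e\int_0^\infty s\,p_e(s)\,ds=\frac{3h_e^2}{\pi^2\lambda_e}.$$

Restrict both integrals to $[s_0,1/s_0]$. Call the first result $h'_e$, and let $\kappa'$ be the sum over $e$ of the second. Take the constant $s_0$ so small that

$$h'(P)>d_\alpha(P)\text{ for all }P,\qquad |\kappa'-\kappa|\le\delta,\qquad 2\lambda s_0^2\le\delta/3,\qquad \frac{s_0L}{n\varepsilon}\le\frac12 .$$

Call a column *main* if $s_0\le s_j\le1/s_0$, and *spare* if $s_j<s_0$. For a main column of type $e$ put $p_j=p_e(s_j)$, and let $\bar v=\sum_{\rm main}p_jv_j$. All main and spare columns have $\|v_j\|\le C$. The norm dual to $\|\cdot\|$ is

$$\|\zeta\|_*=|(\zeta_1-\zeta_m,\dots,\zeta_{m-1}-\zeta_m,\ \varepsilon_n\zeta_m)|.$$

There is $\gamma_0>0$ such that, for every fixed $\delta'>0$, the following hold with probability $1-O(n^{-\gamma})$.

(i) Each direction has $\Theta(L)$ main columns, and there are at most $2\lambda s_0L$ spare columns.

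(ii) The main columns of each type $e$ have $\sum H(p_j)\ge(h'_e-\delta')L$. Also $\sum_{\rm main}p_jr_j\le(\kappa'+\delta')\Lambda$.

(iii) $\|\bar v-\kappa'\Lambda w\|\le\gamma_0L$.

(iv) For all $\zeta$, we have $\sum_{\rm main}(\zeta v_j)^2\ge\gamma_0L\|\zeta\|_*^2$ and $\sum_{\rm spare}(\zeta v_j)_+\ge2\gamma_0L\|\zeta\|_*$.

After scaling, each statement concerns sums of independent bounded terms with total variance $O(L)$. By Bernstein's inequality it suffices to check the means, using a finite net of unit vectors in (iv). For (i) and (ii) the means come from Lemma 4(a). In (iii), the terms $y_j(\mathbf e_k-\mathbf e_i)$ cancel asymptotically between opposite directions, and $E[\mathbf 1\bar v]=\kappa'\Lambda+o(L\varepsilon_n)$.

For (iv), choose distinct $i,k$ with $\zeta_i$ least and $\zeta_k$ greatest. In direction $(i,k)$,

$$\zeta v_j=y_j(\zeta_k-\zeta_i)+\varepsilon\zeta_k(\Delta_j+r_j/\varepsilon),\qquad (\zeta_k-\zeta_i)+\varepsilon|\zeta_k|\ge\gamma\|\zeta\|_*. \tag{12}$$

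So $\zeta v_j$ has variance at least $\gamma\|\zeta\|_*^2$ given $r_j$. A spare column has $r_j/\varepsilon\le\frac12$, so it satisfies $\zeta v_j\ge\gamma\|\zeta\|_*$ with probability at least $\gamma$. This gives the required means.

As in Lemma 7, we may ignore the failure of (i)–(iv). Fix $\delta'\le\delta/6$ so small that $h'(P)-2m^2\delta'>d_\alpha(P)$ for all $P$.

*Step 2: a smoothed count.* Let $\mu$ be the law of a random set $J$ that contains each main column independently with probability $p_j$. Call $J$ *typical* if

- its total margin is at most $(\kappa'+2\delta')\Lambda$, and
- for each $e$, its restriction to type $e$ has probability at most $n^{-h'_e+2\delta'}$ under $\mu$.

The $p_j$ are bounded away from 0 and 1. By (i), (ii) and Hoeffding's inequality, $J$ is typical with $\mu$-probability $1-O(n^{-\gamma})$.

Let $\phi$ be the uniform density on $[0,1/n]^m$. Write $v(J)=\sum_{j\in J}v_j$, and put

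$$f(\rho)=\sum_{J\text{ typical}}\mu(J)\,\phi(\rho-v(J)).$$

If $f(\rho)>0$, some typical $J$ has $\rho-v(J)\in[0,1/n]^m$. The Fourier transform of $f$ is $\hat\phi(\zeta)\psi(\zeta)$, where

$$\psi(\zeta)=\sum_{J\text{ typical}}\mu(J)e^{\mathrm i\zeta v(J)}.$$

Choose $\gamma_1>0$ so that $\|\zeta\|_*\le\gamma_1$ implies $|\zeta v_j|\le1$ for all main $j$. Write $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $\|\zeta\|_*\le\gamma_1$.

*Step 3: low frequencies.* We have

$$\psi(\zeta)=\prod_{\rm main}(1-p_j+p_je^{\mathrm i\zeta v_j})+O(n^{-\gamma}).$$

For $\|\zeta\|_*\le\gamma_1$ the product has modulus at most $\exp(-\gamma L\|\zeta\|_*^2)$, by (iv). For $\|\zeta\|_*\le L^{-2/5}$ it equals

$$\exp\Big(\mathrm i\zeta\bar v-\tfrac12\sum p_j(1-p_j)(\zeta v_j)^2+o(1)\Big),$$

and $\hat\phi(\zeta)=1+o(1)$ in this range. The unit ball of $\|\cdot\|_*$ has volume $\Theta(1/\varepsilon_n)$. Fourier inversion now shows that, for any constant $C_1$,

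$$f_0(\rho)\ge\gamma L^{-m/2}/\varepsilon_n\qquad\text{whenever }\|\rho-\bar v\|\le C_1. \tag{13}$$

*Step 4: high frequencies.* Condition on all directions and margins, subject to (i) and (ii), and write $E'$ for the conditional expectation. This fixes $\mu$ and the typical sets, and leaves the $v_j$ independent. We claim that

$$E'\int_{\|\zeta\|_*>\gamma_1}|\hat\phi\,\psi|^2\,d\zeta=O(n^{-\gamma}/\varepsilon_n). \tag{14}$$

With $\chi_j(\zeta)=|E'e^{\mathrm i\zeta v_j}|$ we have

$$E'|\psi(\zeta)|^2\le\sum_{J,J'\text{ typical}}\mu(J)\mu(J')\prod_{j\in J\triangle J'}\chi_j(\zeta). \tag{15}$$

By Lemma 4(a), in direction $(i,k)$ the quantity $\chi_j(\zeta)$ is uniformly within $o(1)$ of the modulus of the characteristic function of a fixed density, evaluated at $(\zeta_k-\zeta_i,\ \varepsilon\zeta_k)$.

Let $R$ be a large constant. Join machines $i$ and $k$ if $|\zeta_i-\zeta_k|\le R$ and $|\zeta_i|,|\zeta_k|\le R/\varepsilon_n$. Let $P(\zeta)$ be the partition into connected components. In the integral of $|\hat\phi|^2$ over $\{P(\zeta)=P\}$, each singleton contributes a factor at most $2\pi n$, and each other part a factor $O(1/\varepsilon_n)$. Thus, with $d_\alpha(P)=0$ when $|P|=1$,

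$$\int_{P(\zeta)=P}|\hat\phi|^2\,d\zeta\le n^{d_\alpha(P)+o(1)}/\varepsilon_n. \tag{16}$$

Suppose first that $|P|\ge2$. Given $\vartheta>0$, the Riemann–Lebesgue lemma lets us choose $R$ so that $\chi_j\le\vartheta$ for every main column whose type crosses $P$. Keep only these factors in (15), and sum over the restriction of $J'$ to the crossing types. Typicality bounds (15) by

$$n^{-h'(P)+m^2\delta'}(1+\vartheta)^{CL}.$$

For small $\vartheta$ this is at most $n^{-d_\alpha(P)-\gamma}$.

Suppose next that $|P|=1$. Since $\|\zeta\|_*>\gamma_1$, (12) gives a direction whose main columns all have $\chi_j\le1-\gamma$. Summing in (15) over all $J,J'$, typical or not, gives the bound

$$\prod_{\rm main}\big(1-2p_j(1-p_j)(1-\chi_j)\big)\le n^{-\gamma}.$$

Together with (16), these two bounds prove (14).

*Step 5: covering.* Let $B$ be the set of $\rho$ with $\|\rho-\bar v\|\le C_1$ and $f(\rho)=0$. On $B$ we have $|f_1|=f_0$. So, when (i)–(iv) hold, (13) gives

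$$\operatorname{vol}B\le CL^m\varepsilon_n^2\int|f_1|^2.$$

By Plancherel's theorem and (14), the expectation of $\operatorname{vol}B$ on this event is $O(\varepsilon_nn^{-\gamma})$.

The set $\{\sum_{\rm spare}x_jv_j:0\le x_j\le1\}$ has support function $\sum_{\rm spare}(\zeta v_j)_+$. By (iv) it contains the ball $\|\rho\|\le2\gamma_0L$. Each of its points has a representation with at most $m$ fractional $x_j$, so it lies within a constant of a subset sum. Hence, for a suitable $C_1$, there is a set $\Sigma$ of $O(L^m)$ subset sums of spare vectors that comes within $C_1$ of every point of the ball.

Now let $\|\rho-\kappa'\Lambda w\|\le\gamma_0L$. By (iii), some $v'\in\Sigma$ has $\|\rho-v'-\bar v\|\le C_1$. Unless $\rho\in\Sigma+B$, it follows that $f(\rho-v')>0$. Switching the corresponding main and spare columns gives

$$\Gamma_g(\rho)\le(\kappa'+2\delta'+2\lambda s_0^2)\Lambda+m/n\le(\kappa'+\delta)\Lambda .$$

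Since $\operatorname{vol}(\Sigma+B)=O(L^m\operatorname{vol}B)$, the lemma follows. $\square$

We can now prove Theorem 1. By Lemma 6 there is a constant $K'$ such that, whp, $2/K'\le\hat\varepsilon/\varepsilon_n\le K'/2$ whenever the spare capacity lies in $[\tau_n/(2K),2K\tau_n]$. Fix a small $\delta>0$, and take $\kappa'$ from Lemma 8 applied with $K'$ and $\delta$.

We use the optimal price at the *reduced* capacity $t'=t-\kappa'\Lambda$. Assume that $\tau_n/K\le\tau^-\le K\tau_n$. The spare capacity $\tau'=t'-T_{LP}$ is within $\delta\Lambda$ of $\tau^-$, so it lies in the range above. Let $\hat x$ and $\hat g$ be optimal for the relaxation at $t'$, and round $\hat g$ to a grid point $g$. Since $\hat w>0$, complementary slackness gives $A\hat x=b(t')$ and $r(\hat g)\hat x=0$. By (8),

$$\|\rho(g,t)-\kappa'\Lambda w\|=\|\rho(g,t')\|=o(L).$$

In particular $\|\rho(g,t)\|=O(L)$. Apply Lemma 5(b) to the sets in Lemmas 7 and 8. Whp,

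$$|\Gamma_g(\rho(g,t))-\kappa'\Lambda|\le2\delta\Lambda,$$

so (1) is feasible. Subtracting (5) for $\hat x$ at $t'$ from (5) for an optimal integer solution at $t$ gives

$$\varepsilon\,\big(z_{LP}(t')-z_{IP}(t)\big)=\Gamma_g(\rho(g,t))-\kappa'\Lambda-r(g)\hat x .$$

Hence

$$|z_{LP}(t')-z_{IP}(t)|\le3K'\delta\Lambda/\varepsilon_n.$$

The concave function $z_{LP}$ has derivative $1/\hat\varepsilon$ almost everywhere. Integrating the estimate of Lemma 6 gives

$$z_{LP}(t)-z_{LP}(t')=(1+o(1))\sqrt{\lambda n/6}\,\big(\sqrt\tau-\sqrt{\tau'}\big).$$

Replacing $\tau'$ by $\tau^-$ changes this by $O(\delta\Lambda/\varepsilon_n)$, while the right side of (4) is $\Theta(\Lambda/\varepsilon_n)$. The constants in these last two estimates, like $K'$, do not depend on $\delta$. As $\delta$ is arbitrary, (4) follows. $\square$

## 4. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** When $\tau/\Lambda\to\infty$, (4) reads

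$$z_{LP}-z_{IP}=(\kappa(\alpha)+o(1))\sqrt{\lambda n/(24\tau)}\ \Lambda. \tag{17}$$

For (a), use (F) with $t=0$, $\tau_n=\sqrt n$ and $\alpha=\frac34$. Here $\tau=-T_{LP}$, and (1) is infeasible if $\tau<0$. By (7), $\Pr(\tau\ge0)\to\frac12$, and conditional on this event $\tau/\sqrt n\to\sigma|Z|$ in distribution. So the hypothesis on $\tau^-$ in Theorem 1 holds with conditional probability arbitrarily close to 1 when $K$ is large. Now (17) gives (a).

For (b), use (F) with $t=\tau_n=\eta n$. By (7), whp $\tau=(1+o(1))\eta n$, and (17) applies again. $\square$

**Proof of Theorem 3.** Here $\alpha=0$ and $\kappa=\kappa(0)$. Let $\kappa<s'<s''$, and use (R) with $\tau=s\Lambda$, where $s$ is uniform on $[s',s'']$. By Theorem 1 and Lemma 6, whp (1) is feasible and

$$z_{IP}(T_{LP}+s\Lambda)=z_0+\big(\sqrt{\lambda(s-\kappa)/6}+o(1)\big)L. \tag{18}$$

In particular, whp $T_{IP}-T_{LP}\le(\kappa+o(1))\Lambda$.

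For the reverse inequality, fix $0<\delta<\kappa/3$ and use (R) with $s$ uniform on $[\kappa-3\delta,\kappa-2\delta]$. By (5) and (8), $T_{LP}-D(g^0)=o(\Lambda)$ and $\|\rho(g^0,t)\|=O(L)$. If (1) were feasible, (5) would give

$$\Gamma_{g^0}(\rho(g^0,t))=t-D(g^0)\le(\kappa-\delta)\Lambda .$$

By Lemmas 7 and 5(b), whp this does not happen. So whp $T_{IP}-T_{LP}\ge(\kappa-3\delta)\Lambda$.

Next we bound the profit at $T_{IP}$ from below. Choose an assignment $x$ feasible at $T_{IP}$, using only the $a_{ij}$. By (5), whp $r(g^0)x=O(\Lambda)$. By (G2), $x$ then differs from $\xi(g^0)$ in $O(L)$ columns. Both assignments are independent of the $c_{ij}$, so given the $a_{ij}$ their difference in profit has mean zero and variance $O(L)$. With (8), this shows that whp

$$z_{IP}(T_{IP})\ge z_0-o(L).$$

Finally, $z_{IP}$ is nondecreasing and its claimed limit is continuous. Apply (18) to finitely many short intervals covering $[\kappa+\delta,K+1]$, and use the last bound between $T_{IP}$ and the first of them. This gives the uniform statement for $z_{IP}$. The statement for $z_{LP}$ is contained in Lemma 6. $\square$

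## 5. Final remarks

(1) Although the gap bound of [7] fails at the boundary, the search algorithm of that paper remains polynomial whp in the settings of Theorems 1–3. Let $\hat g$ be the optimal price at $t$, and round it to a grid point $g$. Our formulae give $\hat\varepsilon(z_{LP}-z_{IP})=O(\Lambda)$. By (5), it suffices to list the assignments with $r(\hat g)x=O(\Lambda)$. By (G2), each of these differs from the LP solution in $O(\log n)$ columns and has $r(g)x=O(\Lambda)$. Their number is therefore at most

$$n^{O(1)}\prod_j\sum_i\exp(-nr_{ij}(g)/L),$$

which has expectation $n^{O(1)}$ even after summing over the grid.

(2) The coarser partitions in (3) are needed for unequal capacities. Take $m=3$ and $w^*=(x,x,1-2x)$ with $x$ small. Then $\lambda_{\{1,2\}}\sim2/x$, while the other two rates tend to 1. The partition into singletons alone would put almost all the weight $h$ on $\{1,2\}$. The partition $\{1,2\},\{3\}$ forces weight at least 1 onto the other two pairs.

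(3) For $\Lambda\ll\tau\ll\sqrt n$ we have proved (4) for a randomly chosen spare capacity, and so for all but a vanishing proportion of the values in $[\tau_n,q\tau_n]$. We have not proved it for each prescribed $\tau$ in that range. Our limits hold in probability or in distribution, and we make no claim about the expected gap.
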